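# On the Universal Transferability of Denoising Pre-training

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for reconstruction-based pre-training usually assume that the downstream task is aligned with the reconstruction task. We prove that Gaussian denoising needs no such assumption. For every data distribution with finite variance and every bounded label, an encoder with excess denoising loss $\varepsilon$ at noise level $\sigma$ admits a head whose squared risk is within $O(\sqrt\varepsilon/\sigma)$ of the best prediction from the noisy input. The constant is universal and the exponent is optimal. The reason is a structural property of the Gaussian channel: in any dimension, every posterior probability is within $O(1/(\sigma L))$ of an $L$-Lipschitz function of the posterior mean. We deduce a generalization bound for fine-tuning with no realizability, rank or task-alignment condition. We also show that in dimension at least two, Gaussian noise is the only smooth nondegenerate additive corruption that transfers to every label.

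## 1 Introduction

Removing Gaussian noise is a classical pre-training task (Vincent et al., 2008). It is also the objective behind diffusion models, whose features are useful for recognition (Xiang et al., 2023). This objective never sees a label and asks only for a conditional mean. Why should an encoder that does well on it retain what a classification task needs?

Deng et al. (2024) formalize the question as *representation transferability*: the downstream excess risk should be at most $C$ times the $\beta$-th power of the pre-training excess risk. They verify this for autoencoders that can reach zero reconstruction loss, with $C$ depending on the dimension and on the conditioning of the optimal decoder. Their generalization bound contains two further terms. One is the total variation distance between downstream and corrupted inputs. The other is the downstream excess risk of the *optimal* pre-training encoder.

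Under Gaussian noise, zero loss is impossible unless the data are constant, and the total variation distance equals one for data on a lower-dimensional set. The last term, which they leave unanalyzed, is the heart of the question.

We show that for Gaussian denoising, transferability holds for all distributions and all bounded labels. This does not follow from preserving the input. For $X\sim\mathcal N(0,\sigma^2d^{-3/4}I_d)$, a constant encoder has excess loss at most $\sigma^2d^{-1/2}$, yet it discards order $d^{1/4}$ nats of information about $X$. A nearly optimal encoder can therefore lose an unbounded amount of information. Our result says that no single bounded label is much affected.

**Contributions.**

- **(Theory)** Posterior expectations are close to Lipschitz functions of the posterior mean, with dimension-free error. This gives universal transferability with the sharp exponents $1/2$ for regression and $1/4$ for classification (Section 4).
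- **(Application)** We bound the error of fine-tuning under domain shift, for any architecture. The number of labels needed depends on the bottleneck and not on the input dimension (Section 5.1).
- **(Characterization)** Among smooth nondegenerate additive corruptions in dimension at least two, only the Gaussian is universally transferable (Section 5.2).

## 2 Additional Related Works

**Theory of transfer and self-supervision.** Existing analyses connect the two stages through task diversity (Tripuraneni et al., 2020), approximate conditional independence (Lee et al., 2021), redundancy of views (Tosh et al., 2021), or an informative latent model (Ge et al., 2024). Tinati and Tu (2026) obtain exact asymptotics when the downstream model is well specified.

Closest in aim are Oko et al. (2025) and Lin and Mei (2025), who show that near-minimizers of contrastive losses are approximately sufficient statistics. Those losses control a whole conditional distribution, whereas the denoising loss controls only its mean. For diffusion features, Li et al. (2025) analyze mixtures of low-rank Gaussians, and Cheng et al. (2026) derive nonparametric downstream rates in terms of an encoding error. We know of no earlier transfer bound for denoising that is uniform over distributions, labels and dimensions.

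**The Gaussian channel and optimal transport.** The posteriors of a Gaussian channel form an exponential family, so the *exact* posterior mean determines the posterior (Brown, 1986). The case $\varepsilon=0$ is thus classical, and our contribution is its dimension-free stability.

Eldan (2018) and Austin (2019) describe a Gibbs measure through the gradient of its potential, with errors that depend on the complexity of the set of gradients. Our potentials are convex, and no complexity term appears. Our proof uses a functional of the type introduced by Jordan et al. (1998), written with a correlation term as in Santambrogio (2016). It relies on the convexity of entropy established by McCann (1997) and Ambrosio et al. (2008).

## 3 A Formal Framework

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $C$ for a universal constant.

**Unsupervised pre-training.** Let $X\sim\mu$ on $\mathbb R^d$ with $\mathbb E|X|^2<\infty$. The corrupted input is $Z=X+\sigma G$, where $G$ is an independent standard Gaussian vector. The optimal denoiser is $m(z)=\mathbb E[X\mid Z=z]$.

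An encoder $h$ and a decoder $g$ are arbitrary measurable maps. The decoder sees only $h(Z)$, so skip connections count as part of $h$. With $\hat m=g\circ h$, the excess denoising loss is
$$\varepsilon=\mathbb E|\hat m(Z)-X|^2-\mathbb E|m(Z)-X|^2=\mathbb E|\hat m(Z)-m(Z)|^2 .$$
It is summed over coordinates and includes both approximation and estimation error. We put $\bar\varepsilon=\varepsilon/\sigma^2$.

**Supervised fine-tuning.** A label $Y$ has an arbitrary joint law with $X$, and $G$ is independent of $(X,Y)$. Downstream inputs receive fresh noise of the same level before entering the frozen encoder. Some such convention is necessary, because $\varepsilon$ does not constrain $h$ on a Lebesgue-null data set.

For real labels, let $\eta(z)=\mathbb E[Y\mid Z=z]$. For labels in a finite set, let
$$\mathrm{err}(h)=\inf_f\mathbb P\big(f(h(Z))\ne Y\big),\qquad \mathrm{err}^*_\sigma=\inf_c\mathbb P\big(c(Z)\neq Y\big).$$
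No encoder can have error below $\mathrm{err}^*_\sigma$, even if it is trained with labels.

## 4 On the Utility of Denoising Representations

We begin with the structural result, which involves no encoder.

**Theorem 1.** *The following hold for every $d$, $\mu$ and $\sigma>0$.*

*(a) For every label $Y\in[-1,1]$, every $L>0$ and every $q\in[2,\infty)$, there is an $L$-Lipschitz $f:\mathbb R^d\to[-1,1]$ with*
$$\|\eta(Z)-f(m(Z))\|_q\le \frac{43\sqrt q}{\sigma L}.$$

*(b) For every $1$-Lipschitz $u:\mathbb R^d\to\mathbb R$, there is a $3$-Lipschitz $f$ with*
$$\|u(Z)-f(m(Z))\|_2\le4\sigma .$$

Appendix B contains the proof. The map $m$ can contract distances by an arbitrarily large factor, so inverting it pointwise gives no such bound. In part (b), the obvious choice $f=u$ can have error of order $\sigma\sqrt d$. The proof instead inverts $m$ on *distributions*, with an entropy penalty, and shows that this inverse is stable in every dimension.

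A Lipschitz function tolerates any perturbation of its argument that is small in mean square. Theorem 1 therefore applies to learned encoders.

**Theorem 2 (Universal transferability).** *Let $(g,h)$ have excess denoising loss $\varepsilon$.*

*(i) For every $Y\in[-1,1]$,*
$$\inf_f\mathbb E\big(f(h(Z))-Y\big)^2-\mathbb E\big(\eta(Z)-Y\big)^2\le244\,\bar\varepsilon^{1/2}.$$

*(ii) For every $Y$ in a finite set of any size,*
$$\mathrm{err}(h)\le \mathrm{err}^*_\sigma+23\,\bar\varepsilon^{1/4}.$$

*(iii) For $Y\in\{\pm1\}$, $0<\bar\varepsilon\le1$ and $0<t\le1/2$,*
$$\mathrm{err}(h)\le(1+4t)\,\mathrm{err}^*_\sigma+Ct^{-3}\,\bar\varepsilon\log(e^2/\bar\varepsilon).$$

*(iv) For $Y\in\{\pm1\}$ and every noise level $\sigma'>0$,*
$$\mathrm{err}(h)\le\mathrm{err}^*_{\sigma'}+\frac{2(\sigma+\sqrt\varepsilon)}{\sigma'}.$$

We prove this in Appendix C. Parts (i) and (ii) are transferability inequalities with absolute constants. They compare $h$ with the best possible predictor from $Z$, so no task-alignment term remains.

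Part (iii) gives exponent one, up to a logarithm, when the label is nearly determined by $Z$. Part (iv) remains informative when $\varepsilon\gg\sigma^2$: the encoder retains every binary label that survives noise of standard deviation much larger than $\sigma+\sqrt\varepsilon$.

**Proposition 1 (Sharpness).** *Let $d=\sigma=1$.*

*(a) There are examples with arbitrarily small $\varepsilon>0$ in which the excess risks in Theorem 2(i) and (ii) are at least $\sqrt{\varepsilon/2}$ and $\varepsilon^{1/4}/4$, respectively.*

*(b) For each $L\ge1/2$, there is an example in which every $L$-Lipschitz $f$ has $\|\eta(Z)-f(m(Z))\|_2\ge1/(6L)$.*

*(c) There are examples with $\varepsilon=0$ and arbitrarily small $\mathrm{err}^*_\sigma$ in which every affine head has classification error at least $1/3$.*

The proof is also in Appendix C. By part (c), a universal theorem must allow more than the linear heads used by Deng et al. (2024).

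## 5 The Power and Limits of Denoising Pre-training

### 5.1 Fine-tuning a denoising autoencoder

**The setting.** Let $\mathcal T$ be a downstream law of $(X,Y)$ with $Y\in\{\pm1\}$. Its marginal $\mathcal T_X$ may differ from $\mu$. For $B\ge1$ define
$$\mathrm{TV}_B=\sup_E\big[\mathcal T_X(E)-B\mu(E)\big].$$
This compares the two *uncorrupted* distributions. It is their total variation distance when $B=1$, and it vanishes when $d\mathcal T_X/d\mu\le B$.

Fix a pre-trained $\hat m=g\circ h$ with excess loss $\varepsilon$ under $\mu$. Draw $n$ independent examples from $\mathcal T$ and corrupt them to obtain $(Z_i,Y_i)$. Let $\mathcal F_\Lambda$ be the class of $\Lambda$-Lipschitz maps $\mathbb R^d\to[-1,1]$, and minimize the hinge loss:
$$\hat f\in\arg\min_{f\in\mathcal F_\Lambda}\frac1n\sum_{i=1}^n\big(1-Y_if(\hat m(Z_i))\big).$$
This is a linear program followed by a Lipschitz extension, as in von Luxburg and Bousquet (2004). With independent uniform signs $s_i$, the representation-induced Rademacher complexity is
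$$\mathfrak R_n=\mathbb E_s\sup_{f\in\mathcal F_\Lambda}\frac1n\sum_{i=1}^n s_if(\hat m(Z_i)).$$

**Generalization bound.** Let $\mathcal E_{\mathcal T}$ be the error of $\operatorname{sign}\hat f(\hat m(Z))$ under $\mathcal T$, minus the Bayes error given $Z$ under $\mathcal T$.

**Theorem 3.** *For every $B\geq1$, with probability at least $1-\nu$,*
$$\mathcal E_{\mathcal T}\le124B\Big(\bar\varepsilon^{1/4}+\frac1{\sqrt{\sigma\Lambda}}\Big)+2\,\mathrm{TV}_B+2\,\mathfrak R_n+C\sqrt{\frac{\log(2/\nu)}n}.$$
*If the range of $\hat m$ is covered by $K$ balls of radius $\theta$, then $\mathfrak R_n\le\Lambda\theta+\sqrt{K/n}$.*

The proof is in Appendix D. As an illustration, let $\mathcal T_X=\mu$, and take any deep encoder followed by a linear decoder of rank $k$, with reconstructions of norm at most $R$. Choose $\Lambda=1/(\sigma\alpha^2)$ and $\theta=\sigma\alpha^3$. Then
$$n\ge\alpha^{-2}\Big[\Big(1+\frac{2R}{\sigma\alpha^3}\Big)^k+\log\frac2\nu\Big]\quad\Longrightarrow\quad\mathcal E_{\mathcal T}\le C(\alpha+\bar\varepsilon^{1/4}).$$
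Neither $d$ nor the size of the encoder appears, and the data need not be close to a $k$-dimensional set. Exponential dependence on $k$ is to be expected, because labels can be assigned arbitrarily to well-separated clusters in $\mathbb R^k$. The unlabeled sample enters only through $\varepsilon$, so any guarantee for learning the denoiser can be substituted.

### 5.2 Pre-training with other corruptions

By whitening, Theorem 2(i) and (ii) hold for Gaussian noise with any covariance $\Sigma\succ0$, with $\sigma^2=\lambda_{\min}(\Sigma)$. For other noise distributions, even a perfectly trained autoencoder can lose label information.

**Theorem 4.** *Let $d\ge2$ and $Z=X+\xi$, where $\xi$ is independent of $X$ and has a positive $C^3$ density $e^\ell$. Suppose that $\nabla^2\ell$ is invertible at some point and that $\xi$ is not Gaussian. Then there is $v\ne0$ such that, for $X$ uniform on $\{-v,0,v\}$ and $Y=\mathbf 1\{X=0\}$, the optimal encoder $m(Z)=\mathbb E[X\mid Z]$ satisfies*
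$$\mathbb E\big(\mathbb E[Y\mid Z]-\mathbb E[Y\mid m(Z)]\big)^2>0 .$$

Appendix E gives the proof. Masking with squared loss admits no universal bound either. If $X=(tY,\dots,tY)$ for a uniform sign $Y$, any visible coordinate reveals $Y$, while a constant encoder has excess loss at most $t^2d$.

## 6 Conclusion

For Gaussian denoising, a small excess pre-training loss controls the downstream excess risk of every bounded label, with optimal exponents and no dependence on dimension. In dimension at least two, this property singles out the Gaussian among smooth nondegenerate additive corruptions. A natural next step is to identify decoder architectures for which a linear head suffices.

## References

- L. Ambrosio, N. Gigli, G. Savaré (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.
- T. Austin (2019). The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.*
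- L. D. Brown (1986). *Fundamentals of Statistical Exponential Families*. IMS.
- H. Cheng, L. Kang, C. Yuan, C. Zhong (2026). Diffusion representation learning for semi-supervised nonparametric estimation and inference. arXiv:2612.05571.
- Y. Deng, J. Hong, J. Zhou, M. Mahdavi (2024). On the generalization ability of unsupervised pretraining. *AISTATS*.
- R. Eldan (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *GAFA*.
- J. Ge, S. Tang, J. Fan, C. Jin (2024). On the provable advantage of unsupervised pretraining. *ICLR*.
- R. Jordan, D. Kinderlehrer, F. Otto (1998). The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*
- J. D. Lee, Q. Lei, N. Saunshi, J. Zhuo (2021). Predicting what you already know helps. *NeurIPS*.
- X. Li et al. (2025). Understanding representation dynamics of diffusion models via low-dimensional modeling. arXiv:2502.05743.
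- L. Lin, S. Mei (2025). A statistical theory of contrastive learning via approximate sufficient statistics. arXiv preprint.
- U. von Luxburg, O. Bousquet (2004). Distance-based classification with Lipschitz functions. *JMLR*.
- R. J. McCann (1997). A convexity principle for interacting gases. *Adv. Math.*
- K. Oko, L. Lin, Y. Cai, S. Mei (2025). A statistical theory of contrastive pre-training and multimodal generative AI. arXiv preprint.
- F. Santambrogio (2016). Dealing with moment measures via entropy and optimal transport. *J. Funct. Anal.*
- M. Tinati, S. Tu (2026). On the asymptotics of self-supervised pre-training. *COLT*.
- C. Tosh, A. Krishnamurthy, D. Hsu (2021). Contrastive learning, multi-view redundancy, and linear models. *ALT*.
- N. Tripuraneni, M. I. Jordan, C. Jin (2020). On the theory of transfer learning: the importance of task diversity. *NeurIPS*.
- C. Villani (2003). *Topics in Optimal Transportation*. AMS.
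- P. Vincent, H. Larochelle, Y. Bengio, P.-A. Manzagol (2008). Extracting and composing robust features with denoising autoencoders. *ICML*.
- W. Xiang, H. Yang, D. Huang, Y. Wang (2023). Denoising diffusion autoencoders are unified self-supervised learners. *ICCV*.

---

**Organization.** Appendix A collects the facts we use. Appendix B proves Theorem 1, and Appendix C proves Theorem 2 and Proposition 1. Appendices D and E prove Theorems 3 and 4.

## A Basic Inequalities

For a random vector $W$ with density $p$, let $\mathrm{Ent}(W)=\int p\log p$, and set $\mathrm{Ent}(W)=+\infty$ if there is no density. Call a square-integrable random vector $M$ *regular* if $\mathrm{Ent}(M)$ is finite.

**Fact 1** (Brenier's theorem; Villani, 2003, Theorem 2.12). If $M$ is regular and $W\in L^2$, there is a convex $\varphi$ such that $W^\circ=\nabla\varphi(M)$ has the law of $W$ and $\mathbb E\langle W^\circ,M\rangle\ge\mathbb E\langle W,M\rangle$. We call vectors of this form *aligned* with $M$.

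**Fact 2** (convexity along generalized geodesics; Ambrosio et al., 2008, Proposition 9.3.9). If $W,W'\in L^2$ are aligned with the same regular $M$, then
$$2\,\mathrm{Ent}\Big(\frac{W+W'}2\Big)\le\mathrm{Ent}(W)+\mathrm{Ent}(W').$$

**Fact 3** (Kantorovich–Rubinstein duality; Villani, 2003, Theorems 1.3 and 1.14). For finite measures $\alpha,\alpha'$ on $\mathbb R^d$ of equal mass, the supremum of $\int f\,d(\alpha-\alpha')$ over bounded $1$-Lipschitz $f$ equals the minimum of $\int|x-x'|\,d\pi$ over couplings $\pi$. Both sides may be infinite.

We also use Le Cam's inequality $\mathrm{TV}(P,Q)^2\le1-(\int\sqrt{dP\,dQ})^2$. Finally, for the standard Gaussian measure $\gamma$, the Donsker–Varadhan inequality gives
$$\mathrm{KL}(W\|\gamma)\ge\tfrac14\mathbb E|W|^2-\tfrac d2\log2,\tag{1}$$
where $\mathrm{KL}(W\|\cdot)$ refers to the law of $W$.

## B Proof of the Main Structural Theorem

**Roadmap.** Lemma 1 shows that two moderate reweightings of the law of $Z$ give nearly the same mean to a test function, provided their images under $m$ are close. Lemma 2 turns such comparisons into a Lipschitz approximation by duality. We then combine the two.

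Replacing $X$ by $X/\sigma$, we assume $\sigma=1$. Define
$$\psi(z)=\log\int e^{\langle z,x\rangle-|x|^2/2}\,\mu(dx).$$
This function is smooth and convex. It is at most $|z|^2/2$, and by Jensen's inequality it is bounded below by an affine function. The law of $Z$ is $\rho=e^\psi\gamma$. The posterior of $X$ given $Z=z$ is
$$\mu_z(dx)=e^{\langle z,x\rangle-|x|^2/2-\psi(z)}\mu(dx),$$
and $m=\nabla\psi$. Put
$$b(w,w')=\psi(w)+\psi(w')-2\psi\Big(\frac{w+w'}2\Big)\ge0 .$$
Then $\int\sqrt{d\mu_w\,d\mu_{w'}}=e^{-b(w,w')/2}$. Since $\eta(z)=\int\mathbb E[Y\mid X=x]\,\mu_z(dx)$, Le Cam's inequality gives
$$|\eta(w)-\eta(w')|\le2\,\mathrm{TV}(\mu_w,\mu_{w'})\le2\sqrt{b(w,w')}.\tag{2}$$
For $\tau\in(0,1]$, let
$$c_\tau(w,w')=\frac\tau4|w-w'|^2+(1-\tau)\,b(w,w').$$

### B.1 A transport inequality through the denoiser

**Lemma 1.** *Let $A,\kappa>0$. Suppose that $u$ has at most linear growth and $|u(w)-u(w')|\le A\sqrt{c_\tau(w,w')}$ for all $w,w'$. Let $Z_0,Z_1$ be bounded random vectors on one probability space, with $\mathrm{KL}(Z_i\|\rho)\le\kappa$ and $\|m(Z_0)-m(Z_1)\|_2\le r$. Then*
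$$|\mathbb Eu(Z_0)-\mathbb Eu(Z_1)|\le A\Big(\sqrt{2\tau\kappa}+\frac r{\sqrt\tau}\Big).$$

*Proof.* Enlarge the space to carry a standard Gaussian $G$ independent of $(Z_0,Z_1)$. Let $\mathcal W$ be the set of $W\in L^2$ with $\mathrm{KL}(W\|\gamma)<\infty$. It contains $Z_0$ and $Z_1$. For $W\in\mathcal W$ and $M\in L^2$, define
$$\begin{aligned}J(W,M)&=\tau\,\mathrm{KL}(W\|\rho)+\mathbb E\big[\psi(W)-\langle W,M\rangle\big]\\&=\tau\,\mathrm{KL}(W\|\gamma)+(1-\tau)\,\mathbb E\psi(W)-\mathbb E\langle W,M\rangle,\end{aligned}$$
and for $s\in\mathbb R$,
$$F_s(M)=\inf_{W\in\mathcal W}\big\{J(W,M)+s\,\mathbb Eu(W)\big\},\qquad e_M(W)=J(W,M)-F_0(M)\ge0 .$$

By (1) and the growth bounds, $F_s(M)$ is finite. As an infimum of affine functions of $M$, it is concave, and hence locally Lipschitz along every line in $L^2$. When $M$ is regular, Fact 1 lets us restrict the infimum to aligned $W$.

Fix $s>0$ and set
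$$\Phi(M)=\frac{F_s(M)-F_{-s}(M)}{2s}.$$
We will show that $\Phi$ changes little between $m(Z_0)$ and $m(Z_1)$, and that $\Phi(m(Z_i))$ is close to $\mathbb Eu(Z_i)$.

**Step 1: strong convexity.** Let $M$ be regular, let $W,W'\in\mathcal W$ be aligned with it, and put $\bar W=(W+W')/2$. We have $\mathrm{KL}(W\|\gamma)=\mathrm{Ent}(W)+\frac12\mathbb E|W|^2+\frac d2\log2\pi$. Fact 2 therefore shows that $\bar W\in\mathcal W$ and
$$\mathbb E\,c_\tau(W,W')\le J(W,M)+J(W',M)-2J(\bar W,M).\tag{3}$$
The right side is at most $e_M(W)+e_M(W')$. By the hypothesis on $u$ and Jensen's inequality,
$$|\mathbb Eu(W)-\mathbb Eu(W')|\le A\sqrt{e_M(W)+e_M(W')}.\tag{4}$$

Alignment preserves laws and does not increase $e_M$, so (4) holds for all $W,W'\in\mathcal W$. It also holds for $M=m(Z_i)$: apply it to the regular vector $m(Z_i)+\delta G$ and let $\delta\to0$.

**Step 2: the change in $\Phi$.** Let $\Delta=m(Z_1)-m(Z_0)$ and $\delta>0$. The vectors $M_t=m(Z_0)+t\Delta+\delta G$ are regular. The functions $\phi_\pm(t)=F_{\pm s}(M_t)$ are finite and concave on $\mathbb R$. Fix a $t$ at which both are differentiable.

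For $\zeta>0$, choose $W_\pm$ aligned with $M_t$ that attain $F_{\pm s}(M_t)$ to within $\zeta$. Compare each with their midpoint, add the two inequalities, and use (3). For $c=\mathbb Ec_\tau(W_+,W_-)$ this gives
$$c\le s\,\mathbb E\big[u(W_-)-u(W_+)\big]+2\zeta\le sA\sqrt c+2\zeta .$$
Hence $\sqrt c\le sA+\sqrt{2\zeta}$, and so
$$\|W_+-W_-\|_2\le\frac{2(sA+\sqrt{2\zeta})}{\sqrt\tau}.\tag{5}$$

Using $W_\pm$ as competitors at time $t+a$ gives, for every real $a$,
$$\phi_\pm(t+a)\le\phi_\pm(t)+\zeta-a\,\mathbb E\langle W_\pm,\Delta\rangle .$$
The choices $a=\sqrt\zeta$ and $a=-\sqrt\zeta$ show that $-\mathbb E\langle W_\pm,\Delta\rangle\to\phi'_\pm(t)$ as $\zeta\to0$. By (5) and Cauchy–Schwarz, $|\phi_+'(t)-\phi_-'(t)|\le2sAr/\sqrt\tau$.

This holds for almost every $t$. Integrating over $[0,1]$ and letting $\delta\to0$ yields
$$|\Phi(m(Z_0))-\Phi(m(Z_1))|\le\frac{Ar}{\sqrt\tau}.\tag{6}$$

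**Step 3: the endpoints.** Let $M=m(Z_i)=\nabla\psi(Z_i)$. By convexity, $w\mapsto\psi(w)-\langle w,M\rangle$ is minimized at $w=Z_i$. Relative entropy is nonnegative, so the first formula for $J$ gives $e_M(Z_i)\le\tau\kappa$. Now
$$F_{\pm s}(M)-F_0(M)\mp s\,\mathbb Eu(Z_i)=\inf_{W\in\mathcal W}\Big\{e_M(W)\pm s\big(\mathbb Eu(W)-\mathbb Eu(Z_i)\big)\Big\}.$$
Taking $W=Z_i$ shows that this is at most $\tau\kappa$. By (4), it is at least
$$\inf_{x\ge0}\big\{x-sA\sqrt{x+\tau\kappa}\big\}\ge-\tau\kappa-\frac{s^2A^2}4 .$$
Subtracting the expressions for the two signs gives
$$|\Phi(m(Z_i))-\mathbb Eu(Z_i)|\le\frac{\tau\kappa}s+\frac{sA^2}8 .$$

Add these bounds for $i=0,1$ to (6), and choose $s=\sqrt{8\tau\kappa}/A$. ∎

### B.2 From transport to Lipschitz approximation

Fix $q\in[2,\infty)$. Call a measure $\pi$ on $\mathbb R^d\times\mathbb R^d$ *admissible* if:

- it has bounded support and mass at most $1/2$;
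- for every Borel set $E$ with $p=\pi(E)>0$, both marginals of $\pi|_E/p$ have relative entropy at most $q\log(1/p)$ with respect to $\rho$.

Write
$$U(\pi)=\int\big(u(z)-u(z')\big)\,d\pi,\qquad D(\pi)=\int|m(z)-m(z')|\,d\pi .$$

**Lemma 2.** *Let $u\in L^q(\rho)$ and $L,\theta>0$. If $U(\pi)\le LD(\pi)+\theta$ for every admissible $\pi$, then*
$$\inf_{f\ L\text{-Lipschitz}}\|u-f\circ m\|_{L^q(\rho)}\le\theta .$$

*Proof.* Let $q'=q/(q-1)$. The functions $f\circ m$ with $f$ bounded and $L$-Lipschitz form a convex subset of $L^q(\rho)$. By Hahn–Banach, the distance from $u$ to this set is
$$\sup_{\|a\|_{L^{q'}(\rho)}\le1}\Big\{\int au\,d\rho-\sup_f\int a\,(f\circ m)\,d\rho\Big\}.\tag{7}$$

It suffices to consider $a$ for which the inner supremum is finite. Constant $f$ then force $\int a\,d\rho=0$. Thus $a_+\rho$ and $a_-\rho$ have equal mass, which is at most $1/2$.

Apply Fact 3 to the images of these two measures under $m$. Lift an optimal coupling by disintegrating each measure over $m$. This gives a coupling $\pi$ of $a_+\rho$ and $a_-\rho$ for which the expression in braces equals $U(\pi)-LD(\pi)$.

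If $p=\pi(E)>0$, each marginal of $\pi|_E/p$ has a density $\chi\le|a|/p$ with respect to $\rho$. By Jensen's inequality,
$$\int\chi\log\chi\,d\rho\le(q-1)\log\int\chi^{q'}d\rho\le q\log(1/p).$$
The restriction $\pi_R$ of $\pi$ to a ball of radius $R$ is therefore admissible, and $U(\pi_R)\le LD(\pi)+\theta$. Since $au\in L^1(\rho)$, dominated convergence gives $U(\pi_R)\to U(\pi)$. So (7) is at most $\theta$. ∎

### B.3 Proof of Theorem 1

**Part (a).** Take $u=\eta$. We first show that in the setting of Lemma 1, if $\kappa\ge1$ and $r>0$, then
$$|\mathbb E\eta(Z_0)-\mathbb E\eta(Z_1)|\le7\,r^{1/2}\kappa^{1/4}.\tag{8}$$
Put $\tau=r/\sqrt{2\kappa}$. If $\tau\le1/2$, then (2) allows $A=2\sqrt2$, and Lemma 1 gives the bound $4\sqrt2\cdot2^{1/4}\,r^{1/2}\kappa^{1/4}$. If $\tau>1/2$, the right side of (8) exceeds $2$, and the claim is trivial.

Let $\pi$ be admissible and take any $D>D(\pi)$. Partition the pairs $(z,z')$ by the value of $|m(z)-m(z')|$, using the intervals $[0,D]$ for $j=0$ and $(2^{j-1}D,2^jD]$ for $j\ge1$. The masses $p_j$ of these pieces satisfy
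$$\sum_{j\ge0}2^jp_j\le\tfrac12+2=\tfrac52 .$$

Apply (8) to each normalized piece of positive mass, with $r=2^jD$ and $\kappa=q\log(1/p_j)\ge2\log2>1$. Using $p\log(1/p)\le1/e$ and then Hölder's inequality,
$$\begin{aligned}U(\pi)&\le7(q/e)^{1/4}\sqrt D\,\sum_j(2^jp_j)^{3/4}(2^{-j})^{1/4}\\&\le7(q/e)^{1/4}\sqrt D\,(5/2)^{3/4}\,2^{1/4}\\&\le13\,q^{1/4}\sqrt D\ \le\ LD+\frac{169\sqrt q}{4L}.\end{aligned}$$
Let $D\downarrow D(\pi)$ and apply Lemma 2. Since $169/4<43$, a suitable $f$ exists. Clipping it to $[-1,1]$ increases neither its error nor its Lipschitz constant.

**Part (b).** Take $q=2$, $\tau=1$ and $A=2$. Split an admissible $\pi$ into the pieces $j\le|m(z)-m(z')|<j+1$ for $j\ge0$, with masses $p_j$. Then $\sum_j p_j\le1/2$ and $\sum_j jp_j\le D(\pi)$. Lemma 1 gives
$$U(\pi)\le\sum_jp_j\Big(4\sqrt{\log(1/p_j)}+2(j+1)\Big).$$
The elementary inequalities $4\sqrt x\le4+x$ and $p\log(1/p)\le jp+e^{-j-1}$ yield
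$$U(\pi)\le\sum_j\big(3jp_j+6p_j+e^{-j-1}\big)\le3D(\pi)+3+\frac1{e-1}.$$
The additive constant is less than $4$, so Lemma 2 with $L=3$ completes the proof. ∎

## C Proofs of Transferability and Sharpness

### C.1 Proof of Theorem 2

**(i)** Theorem 1(a) with $q=2$ gives an $L$-Lipschitz $f$ with
$$\|\eta(Z)-f(\hat m(Z))\|_2\le\frac{61}{\sigma L}+L\sqrt\varepsilon.\tag{9}$$
The square of the left side is the excess risk of the head $f\circ g$. The infimum over $L$ of the square of the right side is $244\sqrt\varepsilon/\sigma$.

**(ii)** Let $P$ and $\bar P$ be the vectors of class probabilities given $Z$ and given $h(Z)$, respectively. For any signs $(s_j)$ indexed by the classes, part (i) applied to the label $s_Y$ gives
$$\mathbb E\langle s,P-\bar P\rangle^2\le244\,\bar\varepsilon^{1/2}.$$
Averaging over uniform signs gives the same bound for $\mathbb E|P-\bar P|^2$. The classifier $\arg\max_j\bar P_j$ has excess error at most
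$$\sqrt2\,\mathbb E|P-\bar P|\le\sqrt{488}\,\bar\varepsilon^{1/4}\le23\,\bar\varepsilon^{1/4}.$$

**(iii)** Scale to $\sigma=1$, and suppress the argument $Z$. Take $f$ from Theorem 1(a) with $q=\log(e^2/\varepsilon)$ and $L=86e\sqrt q/t$.

The excess error of $\operatorname{sign}f(\hat m)$ is the expectation of $|\eta|$ on the event that its sign differs from that of $\eta$. On this event $|\eta|\le|\eta-f(m)|+L|\hat m-m|$, so one of three cases occurs.

- $|\eta|\le t$. This contributes at most $t\,\mathbb P(|\eta|\le1/2)\le4t\,\mathrm{err}^*_\sigma$, because $\mathrm{err}^*_\sigma=\mathbb E(1-|\eta|)/2$.
- $|\eta-f(m)|>t/2$. By Markov's inequality, this contributes at most $e^{-q}\le\varepsilon$.
- $t<|\eta|\le2L|\hat m-m|$. Here $|\eta|\le4L^2|\hat m-m|^2/t$, so this contributes at most $Cq\varepsilon/t^3$.

Adding the three contributions proves the claim.

**(iv)** The claim is trivial unless $\sigma'\ge2\sigma$. Let $c$ be a Bayes classifier at level $\sigma'$. Put $\lambda=(\sigma'^2-\sigma^2)^{1/2}$ and $u(z)=\mathbb E\,c(z+\lambda G')$, where $G'$ is standard Gaussian. Then
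$$\mathbb E[Yu(Z)]=1-2\,\mathrm{err}^*_{\sigma'}.$$
Also $\nabla u(z)=\mathbb E[c(z+\lambda G')G']/\lambda$, so $|\nabla u|\le\sqrt{2/\pi}/\lambda\le1/\sigma'$.

Theorem 1(b) and clipping give an $f$ with values in $[-1,1]$ and
$$\|u(Z)-f(\hat m(Z))\|_2\le\frac{4\sigma+3\sqrt\varepsilon}{\sigma'}.$$
A random sign with conditional mean $f(\hat m(Z))$ therefore has error at most $\mathrm{err}^*_{\sigma'}+(4\sigma+3\sqrt\varepsilon)/(2\sigma')$. The best deterministic head does at least as well. ∎

### C.2 Proof of Proposition 1

For (a) and (b), let $Y$ be a uniform sign and $X=tY$, with $0<t\le1$. Then $\eta(z)=\tanh(tz)$ and $m=t\eta$. Put $V=\mathbb E\eta(Z)^2$. Comparison with the best linear predictor gives $V\ge t^2/(1+t^2)\ge t^2/2$. The bound $|\tanh x|\le|x|$ gives $V\le2t^2$.

**(a)** A constant encoder with the zero decoder has $\varepsilon=t^2V\le2t^4$. Its excess squared risk is $V\ge\sqrt{\varepsilon/2}$. Its excess classification error is $\mathbb P(0<G<t)\ge t/3\ge\varepsilon^{1/4}/4$.

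**(b)** The standard deviation of $f(t\eta(Z))$ is at most $Lt\sqrt V$. With $t=1/(2L)$, the approximation error is therefore at least $\sqrt V/2\ge1/(6L)$.

**(c)** Let $X$ be uniform on $\{-R,0,R\}$, let $Y=1$ if $X=0$ and $Y=-1$ otherwise, and take $h=m$. Since $m$ is strictly increasing, an affine head is either constant or a threshold rule in $Z$.

If it predicts $1$ on $\{Z>\theta\}$, its error is at least
$$\tfrac13\big[\mathbb P(G\le\theta)+\mathbb P(R+G>\theta)\big]\ge\tfrac13.$$
The opposite orientation is symmetric, and constant rules also have error at least $1/3$. Meanwhile $\mathrm{err}^*_\sigma\to0$ as $R\to\infty$. ∎

## D Proof of Generalization for Fine-tuning

For $c:\mathbb R^d\to[-1,1]$, let $S(c)=\mathbb E_{\mathcal T}[Yc(Z)]$ and $S^*=\sup_cS(c)$. With $\eta_{\mathcal T}=\mathbb E_{\mathcal T}[Y\mid Z]$, the excess error of $\operatorname{sign}c$ is at most
$$\mathbb E_{\mathcal T}\big[|\eta_{\mathcal T}|-\eta_{\mathcal T}\,c\big]=S^*-S(c).$$
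We bound this quantity for $c=\hat f\circ\hat m$.

**Domain shift.** The measure $\mathcal T_X\wedge B\mu$ has a density $w\in[0,B]$ with respect to $\mu$. The rest of $\mathcal T_X$ has mass $\mathrm{TV}_B$. Under $\mu$, define the label
$$Y'=\frac{w(X)}B\,\mathbb E_{\mathcal T}[Y\mid X]\in[-1,1],$$
and let $\eta'=\mathbb E_\mu[Y'\mid Z]$. Then $|S(c)-B\,\mathbb E_\mu[\eta'c]|\le\mathrm{TV}_B$ for every $c$. Hence
$$S^*-S(c)\le2\,\mathrm{TV}_B+B\,\mathbb E_\mu\big[|\eta'|-\eta'c\big].\tag{10}$$

**Approximation.** Take $f$ from (9) for the label $Y'$. Let $f^\circ\in\mathcal F_\Lambda$ be $(\Lambda/L)f$ clipped to $[-1,1]$. For $v=f(\hat m)$ and $c=f^\circ(\hat m)$,
$$|\eta'|-\eta'c\le|v|-vc+2|\eta'-v|\le\frac L{4\Lambda}+2|\eta'-v| .$$
Choose $L=\min\{(\Lambda/\sigma)^{1/2},(\sigma\sqrt\varepsilon)^{-1/2}\}$. By (9),
$$\mathbb E_\mu\big[|\eta'|-\eta'c\big]\le\frac L{4\Lambda}+\frac{122}{\sigma L}+2L\sqrt\varepsilon\le124\Big(\bar\varepsilon^{1/4}+\frac1{\sqrt{\sigma\Lambda}}\Big).\tag{11}$$

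**Estimation.** Let $\hat S$ be the empirical version of $S$. Symmetrization and McDiarmid's inequality give, with probability at least $1-\nu/2$,
$$\sup_{f\in\mathcal F_\Lambda}(\hat S-S)(f\circ\hat m)\le2\mathfrak R_n+C\sqrt{\log(2/\nu)/n}.$$
With the same probability, Hoeffding's inequality gives $(S-\hat S)(f^\circ\circ\hat m)\le C\sqrt{\log(2/\nu)/n}$. Since $\hat f$ maximizes $\hat S(f\circ\hat m)$, combining these bounds with (10) and (11) proves the first claim of Theorem 3.

For the second claim, move each $\hat m(Z_i)$ to the center of a covering ball that contains it. This changes the Rademacher average by at most $\Lambda\theta$. If center $j$ receives $n_j$ points, the resulting average is at most $\frac1n\sum_j\sqrt{n_j}\le\sqrt{K/n}$. ∎

## E Proof of the Characterization of Gaussian Noise

Suppose the conclusion of Theorem 4 fails for every $v\neq0$. We show that $\ell$ is quadratic.

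Fix $v$, and let $P_\pm(z)$ be the posterior probabilities of $\pm v$. Then $m=(P_+-P_-)v$ and $\eta=1-P_+-P_-$. By assumption, $\eta(Z)$ is almost surely a Borel function of $m(Z)$. So $(P_+,P_-)(Z)$ lies almost surely in a Lebesgue-null subset of the plane.

The differential of $(P_+,P_-)$ must then have rank at most one everywhere. Otherwise the map would be a submersion on some open set, where preimages of null sets are null. This is impossible because $Z$ has a positive density.

The two functions $\log(P_\pm/\eta)=\ell(z\mp v)-\ell(z)$ are smooth functions of $(P_+,P_-)$, so their gradients are linearly dependent. Replace $v$ by $sv$, divide the difference of the gradients by $2s$ and their sum by $s^2$, and let $s\to0$. With $H=\nabla^2\ell(z)$ and $T=\nabla^3\ell(z)$, we find that
$$Hv\ \text{ and }\ T[v,v,\cdot]\ \text{ are linearly dependent for all }z,v .$$

Fix $z$ at which $H$ is invertible. The homogeneous quadratic map $Q(v)=H^{-1}T[v,v,\cdot]$ satisfies $v_iQ_j(v)=v_jQ_i(v)$. Since $d\ge2$, the variable $v_1$ divides the polynomial $Q_1$. Hence $Q(v)=a(v)v$ for a linear form $a$. Polarization gives
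$$2T[x,v,w]=a(x)H[v,w]+a(v)H[x,w].$$
The left side is symmetric in $v$ and $w$, so $a(v)Hw=a(w)Hv$. Taking $v,w$ linearly independent shows that $a=0$. Thus $T=0$ wherever $H$ is invertible.

Let $H_0$ be an invertible value of $\nabla^2\ell$. The set $\{\nabla^2\ell=H_0\}$ is nonempty and closed. It is also open, because $\nabla^2\ell$ is locally constant wherever it is invertible. It is therefore all of $\mathbb R^d$, and $\ell$ is quadratic. Since $e^\ell$ is a probability density, $\xi$ is Gaussian, a contradiction. ∎
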